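# Degree-Free Sample Complexity of Multi-Mode Reasoning Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual question answering has been modelled as learning a sum of polynomial reasoning modules, each multiplied by a linear gate that depends on the question. The known guarantees for learning such functions with a wide two-layer ReLU network grow polynomially with the degree of the modules. We remove this growth. For every input distribution on the unit sphere, gradient descent on $n$ samples reaches mean squared error $O(B^2\log^{3/2}(n)/n)$ in the wide limit, where $B$ adds up the sup norms of the terms. The constant is independent of the degrees and of the input and output dimensions. We also prove a lower bound of order $B^2/n$ for every learner and every degree, and for bounded degrees the two bounds match. The proof replaces the usual kernel norm, which does grow with the degree, by a weighted energy inequality for leave-one-out errors.

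## 1 Introduction

Kervadec, Wolf, Antipov, Baccouche and Nadri [1] study why supervising reasoning programs helps in visual question answering. Their main theorem bounds the number of samples that an overparametrized two-layer network needs in order to learn a function $g:\mathbb R^d\to\mathbb R^m$ with components

$$
g^{(i)}(x)=\sum_r\sum_j \alpha^{(i)}_{r,j}\,(\gamma_r^Tx)\,(\beta^{(i)T}_{r,j}x)^{p^{(i)}_{r,j}}. \tag{1}
$$

Here $r$ is a reasoning mode, the gate $\gamma_r^Tx$ reads the question, and the powers read the image. Their bound charges each term $p\,|\alpha|\,\|\gamma\|\,\|\beta\|^p$ and carries an overall factor $m^2$.

The factor $p$ comes from the complexity measure $y^TK^{-1}y$ of Arora et al. [2], where $K$ is the Gram matrix of the neural tangent kernel (NTK). This measure must grow with the degree. A high power is a narrow bump on the sphere, and narrow bumps have large kernel norm.

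We show that the test error does not follow this growth. The norm of a bump is concentrated in a small region, and within a small region the kernel has little uncertainty. These two effects cancel. The main work is to show that fitting the bump does not cause large errors elsewhere, for any arrangement of the data in any dimension.

Our contributions are: **(i)** a sample complexity bound in which each term costs its sup norm, up to a logarithmic factor that is uniform in the degree; **(ii)** a lower bound for all learners, which matches within a constant for bounded degrees and within $\log^{3/2}$ in general; **(iii)** the same upper bound for products of linear forms and for absolutely summable power series.

## 2 Related Work

**Learning polynomials with wide networks** — Wide networks trained by gradient descent behave like kernel interpolants [6, 7, 8]. Arora et al. [2] showed that $\sum_j\alpha_j(\beta_j^Tx)^{p_j}$, with each $p_j$ even or equal to 1, is learned from $O((\sum_jp_j|\alpha_j|\|\beta_j\|^{p_j})^2/\epsilon^2)$ samples. Xu et al. [3] treated vector outputs, and [1] added the gates. Agarwala et al. [4] covered multivariate analytic functions and their products. These are the closest results known to us, and each weights a term by its degree.

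Sharp rates are known for fixed degree and uniform inputs [9, 10]. They involve $d^p$ samples. This is consistent with our absolute error bounds, since the mean square of a unit power is then of order $d^{-p}$. Lee [11] gives bounds for ReLU networks with no explicit dependence on the degree, but these concern approximation and not training.

**Kernel interpolation** — The ReLU NTK has the same leading singularity and the same function space as the Laplace kernel [12, 13]. Our expansion of the kernel follows the method of [13]. Risk bounds for interpolation such as [14] make assumptions on the input distribution, and stability bounds such as [15] need well-spread points. Our estimate holds for every finite point set.

**Weighted energies** — In odd dimension $d$, the function $\|x\|$ is a multiple of the fundamental solution of $(-\Delta)^{(d+1)/2}$. Mayboroda and Maz'ya [16] proved sharp regularity of polyharmonic functions in arbitrary domains by showing that the energy stays positive under a distance weight. We borrow this idea. In our setting it takes the form of an algebraic identity with dimension-free constants.

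## 3 Networks and reasoning functions

Vector and tensor norms are Euclidean, and $\|\cdot\|_\infty$ is the supremum over the unit sphere $\mathbb S\subset\mathbb R^d$. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants only.

**Network** — Put $\tilde x=(x,1)/\sqrt2$ and

$$
f(x)=\frac1{\sqrt W}\sum_{s=1}^W\mathbf u_s\max(w_s^T\tilde x,0).
$$

The output weights $\mathbf u_s$ are uniform in $\{\pm1\}^m$ and stay fixed. The hidden weights start at $w_s\sim\mathcal N(0,\varsigma^2I)$, and all these variables are independent. The algorithm $\mathcal A$ makes $T$ gradient steps of size $1/n$ on $\frac12\sum_{i\le n}\|f(x_i)-g(x_i)\|^2$. As in [2], *overparametrized and sufficiently trained* means that $\varsigma$ is small enough and that $W$ and $T$ are then large enough. Lemma A.6 gives the dependence.

This is the model of [2] with a bias, added as in [4, 5]. The class (1) requires the bias. Without it the odd part of $f$ is linear, whereas a term with even $p\ge2$ is odd and nonlinear.

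**Kernel** — The NTK of this network is

$$
K(x,x')=k(x^Tx'),\qquad k(t)=\frac{s(\pi-\arccos s)}{2\pi},\quad s=\frac{1+t}2 .
$$

For a sample $S$, let $\hat g_S$ be the componentwise interpolant of the data in the span of the functions $K(x_i,\cdot)$. It is the wide limit of the trained network.

**Definition 3.1 (Sample complexity).** $\mathcal C_{\mathcal A}(g,\epsilon,\delta)$ is the least number of i.i.d. samples for which $\mathbb P[\|f(x)-g(x)\|\le\epsilon]\ge1-\delta$.

This is the criterion of [1, 3]. We take the probability over the test point, the sample and the initialization.

## 4 Sample complexity of multi-mode reasoning

We first recall the earlier bound. With $A=\max_i\sum_{r,j}p^{(i)}_{r,j}|\alpha^{(i)}_{r,j}|\|\gamma_r\|\|\beta^{(i)}_{r,j}\|^{p^{(i)}_{r,j}}$, Theorem 4.2 of [1] states the sample complexity $O(m^2(A+\log(m/\delta))/\epsilon^2)$. Our lower bound shows that, under Definition 3.1, neither the first power of $A$ nor the logarithmic dependence on $1/\delta$ can hold. What the method of [2] yields is

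$$
O\!\left(m^2\,\frac{A^2+\log(m/\delta)}{\epsilon^2}\right) \tag{2}
$$

samples for a mean truncated error of $\epsilon$, with probability $1-\delta$ over training. We take (2) as the benchmark and give results under both criteria.

**Assumption 1.** The inputs follow an arbitrary distribution on $\mathbb S$, and the labels are $g(x)$. Each component is a finite or countable sum $g^{(i)}=\sum_{r,j}\tau^{(i)}_{r,j}$ of terms $\alpha(\gamma^Tx)(\beta^Tx)^p$ or $\alpha(\beta^Tx)^p$, with $\beta\ne0$ and any integers $p\ge0$. Moreover,

$$
B_i=\sum_{r,j}\|\tau^{(i)}_{r,j}\|_\infty<\infty,\qquad B^2=\sum_{i=1}^mB_i^2 .
$$

The sup norm of a gated term $\tau$ is explicit. Let $\gamma_\parallel$ and $\gamma_\perp$ be the lengths of the components of $\gamma$ along $\beta$ and orthogonal to $\beta$. We check in Appendix A.4 that

$$
\|\tau\|_\infty\asymp|\alpha|\,\|\beta\|^p\Big(\gamma_\parallel+\frac{\gamma_\perp}{\sqrt{p+1}}\Big). \tag{3}
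$$

Let $p_{\max}\le\infty$ be the supremum of the exponents, and put

$$
\Lambda(u)=\min\{p_{\max}+1,\ \log(u+2)\}^{3/2}.
$$

**Theorem 4.1 (Degree-free sample complexity).** Under Assumption 1, the following hold.

**(a)** For every $n\ge1$,

$$
\mathbb E_{S,x}\|\hat g_S(x)-g(x)\|^2\lesssim\frac1n\sum_{i=1}^m\Big(\sum_{r,j}\min\{p^{(i)}_{r,j}+1,\log(n+2)\}^{3/4}\,\|\tau^{(i)}_{r,j}\|_\infty\Big)^2\le\frac{\Lambda(n)B^2}{n}.
$$

**(b)** For the overparametrized and sufficiently trained network,

$$
\mathcal C_{\mathcal A}(g,\epsilon,\delta)=O\!\left(1+\frac{B^2}{\epsilon^2\delta}\,\Lambda\Big(\frac{B^2}{\epsilon^2\delta}\Big)\right).
$$

**(c)** With $n=O(1+B^2\epsilon^{-2}\Lambda(B^2\epsilon^{-2}))$ samples, the same network satisfies $\mathbb E\min\{1,\|f(x)-g(x)\|^2\}\le\epsilon^2$. A pointwise median $\bar f$ of $O(\log(2/\delta))$ such networks, trained on independent samples, satisfies $\mathbb E_x\min\{1,\|\bar f(x)-g(x)\|^2\}\le\epsilon^2$ with probability at least $1-\delta$.

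The median is defined in Appendix A.4. The next theorem shows that (a) and (b) are optimal up to the factor $\Lambda$.

**Theorem 4.2 (Lower bound for every degree).** Fix $p\ge1$ and $B_1,\dots,B_m\ge0$. Let $0<\epsilon\le B/2$ and $0<\delta\le1/4$. In dimension $d\ge B^2/\epsilon^2+1$ there are a distribution and a finite family of functions (1), with exponent $p$ and these values of $B_i$, such that any learner meeting Definition 3.1 on the whole family needs

$$
n\ge\frac{B^2}{16\,\epsilon^2\delta}.
$$

Likewise, in dimension $d\ge2n+1$, every learner has worst-case mean squared error at least $B^2/(4n)$. Both statements hold with one term per output and with $\gamma$ and $\beta$ of disjoint supports. They remain true if every training example also reveals its gate value and its module values.

**Corollary 4.3 (Products and power series).** Theorem 4.1 also holds for $g^{(i)}(x)=\sum_va^{(i)}_v\prod_{l=1}^{p_v}(\beta_{v,l}^Tx)$, with $|a^{(i)}_v|\prod_l\|\beta_{v,l}\|$ in place of the sup norm of each term.

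All proofs are in the supplementary material (Appendix A).

**Discussion and scope** — Suppose that all exponents equal $p\ge1$, and let $A_0=A/p$. For mean truncated error $\epsilon$ at constant confidence, the bounds compare as follows.

| Result | Number of samples |
|---|---|
| Benchmark (2) | $m^2p^2A_0^2/\epsilon^2$ |
| Theorem 4.1, arbitrary gates | $m\,\Lambda\,A_0^2/\epsilon^2$ |
| Theorem 4.1, $\gamma\perp\beta$ | $m\,\Lambda\,A_0^2/(p\,\epsilon^2)$ |

The last row is the situation modelled in [1], where gates and modules read different coordinates.

For a ridge function $\sum_la_l(z^Tx)^l$ with $\|z\|=1$, our bound depends on $\sum_l|a_l|$, while that of [4] depends on $|a_0|+\sum_ll|a_l|$. For $a_l=(l+1)^{-6/5}$, for example, the earlier bound is infinite and ours gives mean squared error $O(\log^{3/2}(n+2)/n)$.

A better estimate of $y^TK^{-1}y$ could not give Theorem 4.1. Take $g=(z^Tx)^p$ and a sample containing $z$ and a point at distance $p^{-1/2}$ from $z$. Their labels differ by a constant, while their squared kernel distance is $O(p^{-1/2})$. Hence $y^TK^{-1}y\gtrsim\sqrt p$.

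The two theorems also bear on program supervision, whose benefit is estimated in [1] by comparing two upper bounds. In the worst case over the class (1) with given $B_i$, revealing gate and module values saves at most a factor $O(\Lambda)$. This conclusion concerns linear gates only. It says nothing about softmax gates or about the experiments of [1].

## 5 Conclusion

Wide two-layer ReLU networks learn multi-mode reasoning functions of every degree at the optimal rate, up to a factor $\min\{p_{\max}+1,\log n\}^{3/2}$, without being told the degree. We have not determined whether a logarithmic loss is necessary for unbounded degrees, or whether one network suffices for the high-confidence statement in Theorem 4.1(c). As in the benchmark, the labels are noiseless and the width depends on the smallest nonzero eigenvalue of the Gram matrix.

---

# Supplementary Material

## A Proofs of Section 4

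Up to and including Proposition A.5, labels are scalar and $x_1,\dots,x_N$ are fixed distinct points of $\mathbb S$, with $N\ge2$. The indices $i,j$ refer to these points, and $K$ also denotes their Gram matrix. The symbol $\circ$ is the entrywise product.

### A.1 The kernel and its leave-one-out errors

For $x,x'\in\mathbb S$ and $t=x^Tx'$, the binomial series gives

$$
\|x-x'\|=\sqrt{2-2t}=\sum_{l\ge1}b_l(1-t^l),\qquad b_l=\sqrt2\,\Big|\binom{1/2}{l}\Big|\asymp l^{-3/2}. \tag{4}
$$

**Lemma A.1.** We have $k(t)=\sum_{l\ge0}c_lt^l$ with $c_l\asymp(l+1)^{-3/2}$. With $\kappa=1/(2\sqrt2\pi)$, we have $|c_l-\kappa b_l|\lesssim l^{-5/2}$ for $l\ge1$.

*Proof.* The function $k=s/4+s\arcsin(s)/(2\pi)$ has nonnegative coefficients in $s$, and infinitely many are positive. Substituting $s=(1+t)/2$ shows that every $c_l$ is positive.

Next, $\arccos s=2\arcsin(\sqrt{1-t}/2)=\sqrt{1-t}\,A_1(t)$, where $A_1$ is analytic for $|1-t|<4$ and $A_1(1)=1$. Therefore

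$$
k(t)=\frac{1+t}4-\kappa\sqrt{2-2t}+(1-t)^{3/2}A_2(t),
$$

with $A_2$ analytic for $|t|<3$. The coefficients of $(1-t)^{3/2}$ are $O(l^{-5/2})$ and those of $A_2$ decay geometrically, so those of the product are $O(l^{-5/2})$. This proves the second claim, and the first then follows from positivity. ∎

For $a\in\mathbb R^N$ put $M_l=\sum_ia_ix_i^{\otimes l}$, so that $a^TKa=\sum_lc_l\|M_l\|^2$. If all $M_l$ vanish, then $a$ annihilates every polynomial and so $a=0$. Thus $K$ is positive definite.

Call $a$ *balanced* if $\sum_ia_i=0$. For balanced $a$, (4) and Lemma A.1 give

$$
\mathcal E(a):=-\sum_{i,j}a_ia_j\|x_i-x_j\|=\sum_{l\ge1}b_l\|M_l\|^2\asymp a^TKa. \tag{5}
$$

The kernel norm $\|F\|_{\mathcal H}^2$ is the infimum of $\sum_l\|T_l\|^2/c_l$ over representations $F(x)=\sum_l\langle T_l,x^{\otimes l}\rangle$ on $\mathbb S$. By Cauchy–Schwarz,

$$
\Big|\sum_ia_iF(x_i)\Big|\le\|F\|_{\mathcal H}\sqrt{a^TKa}. \tag{6}
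$$

For a positive definite matrix $\Gamma$, put $\Delta_i(\Gamma)=\min\{v^T\Gamma v:v_i=1\}=1/(\Gamma^{-1})_{ii}$.

For labels $y\in\mathbb R^N$, let $(Ry)_i$ be $y_i$ minus the value at $x_i$ of the kernel interpolant of the other $N-1$ labels. Replacing $y_i$ by that value makes the $i$-th interpolation coefficient vanish. This gives the standard leave-one-out formula

$$
(Ry)_i=\Delta_i(K)\,(K^{-1}y)_i. \tag{7}
$$

For a function $F$, we write $RF$ for $R$ applied to $(F(x_i))_i$.

**Lemma A.2.** For every positive definite $\Gamma$ and every vector $a$,

$$
\sum_i\Delta_i(\Gamma)^2a_i^2\le a^T(\Gamma\circ\Gamma)a. \tag{8}
$$

Consequently, $\|RF\|\lesssim\|F\|_{\mathcal H}$.

*Proof.* Write $\Gamma$ as the Gram matrix of vectors $\varphi_i$. Then $\Delta_i$ is the squared distance from $\varphi_i$ to the span of the others. Let $(\xi_i)$ be their Gram–Schmidt orthonormalization, so that $\langle\xi_i,\varphi_i\rangle\ge\sqrt{\Delta_i}$. Let $\xi_i'$ be a unit vector orthogonal to all $\varphi_j$ with $j\ne i$ and satisfying $\langle\xi_i',\varphi_i\rangle=\sqrt{\Delta_i}$.

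The tensors $\xi_i\otimes\xi_i'$ are orthonormal. The inner product of the $i$-th one with $\sum_ja_j\varphi_j\otimes\varphi_j$ has absolute value at least $\Delta_i|a_i|$. Bessel's inequality gives (8).

By Lemma A.1, $\sum_{h\le l}c_hc_{l-h}\lesssim c_l$, and hence $a^T(K\circ K)a\lesssim a^TKa$. Take $a=K^{-1}(F(x_i))_i$. Then (6) gives $a^TKa\le\|F\|_{\mathcal H}^2$, and (7) and (8) finish the proof. ∎

### A.2 A weighted energy inequality

The next lemma is the main step. For labels concentrated at scale $\rho$, it gains a factor $\rho$ over the squared kernel norm.

**Lemma A.3.** Let $z\in\mathbb S$ and $\rho,V\ge0$, and put $\omega_i=\|x_i-z\|+\rho$. Let $y\in\mathbb R^N$. Suppose that some index $j$ has $\|x_j-z\|\le\rho/4$ and $|y_j|\le V$, and that

$$
\Big|\sum_ia_i\omega_iy_i\Big|\le V\sqrt{\rho\,\mathcal E(a)}\quad\text{for all balanced }a. \tag{9}
$$

Then $\sum_{i\ne j}(Ry)_i^2\lesssim V^2$.

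*Proof.* We first interpolate with the distance kernel. There are a balanced vector $a$ and a constant $c$ such that

$$
U(x)=c-\sum_ia_i\|x-x_i\|
$$

satisfies $U(x_i)=y_i$ for all $i$. Indeed, this is a square linear system, and by (5) its homogeneous version has only the zero solution. Below, $\mathcal E$ and $M_l$ refer to this $a$.

*Step 1: the weighted energy is bounded.* Put $s_i=\|x_i-z\|$, $\sigma=\sum_ia_is_i$ and

$$
G_{ii'}=s_i+s_{i'}-\|x_i-x_{i'}\|.
$$

By (4), $G$ is the Gram matrix of the vectors $\varphi_i=\bigoplus_{l\ge1}\sqrt{b_l}\,(x_i^{\otimes l}-z^{\otimes l})$. Since $a$ is balanced,

$$
a^TGa=\mathcal E,\qquad(Ga)_i=y_i-U(z).
$$

Expanding the square and using $\|x_i-x_{i'}\|^2=s_i^2+s_{i'}^2-2\langle x_i-z,x_{i'}-z\rangle$ gives the identity

$$
\frac{s_i+s_{i'}}2\,G_{ii'}=\frac14G_{ii'}^2+\frac12s_is_{i'}+\frac12\langle x_i-z,x_{i'}-z\rangle .
$$

Multiply by $a_ia_{i'}$, sum, and add $\rho\mathcal E$. The left side becomes $\sum_ia_i\omega_i(Ga)_i$, so

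$$
\sum_ia_i\omega_iy_i-U(z)\,\sigma=\frac14a^T(G\circ G)a+\frac12\sigma^2+\frac12\|M_1\|^2+\rho\mathcal E. \tag{10}
$$

Since $G_{jj}=2s_j\le\rho/2$, Cauchy–Schwarz gives

$$
|U(z)|\le|y_j|+|(Ga)_j|\le V+\sqrt{\rho\mathcal E/2}.
$$

By (9), the left side of (10) is therefore at most $V\sqrt{\rho\mathcal E}+V|\sigma|+\rho\mathcal E/2+\sigma^2/4$. Define

$$
Q=a^T(G\circ G)a+\sigma^2+\|M_1\|^2+\rho\mathcal E,
$$

a sum of four nonnegative terms. We obtain $Q/4\le2V\sqrt Q$. Hence

$$
Q\le64V^2,\qquad|c|=|U(z)+\sigma|\lesssim V. \tag{11}
$$

*Step 2: the coefficients are controlled.* Let $G'$ be the Gram matrix of the vectors $\varphi_i-\varphi_j$. Its $j$-th row and column vanish. For every $v$,

$$
v^TG'v\le2v^TGv+2G_{jj}\Big(\sum_iv_i\Big)^2,
$$

so $0\preceq G'\preceq2G+\rho\mathbf 1\mathbf 1^T$. By the Schur product theorem, entrywise squaring preserves this order. As $a$ is balanced,

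$$
a^T(G'\circ G')a\le4a^T(G\circ G)a+4\rho\mathcal E\le4Q.
$$

Let $G''$ be $G'$ with row and column $j$ removed. Then $v^TG''v=\mathcal E(\bar v)$, where $\bar v$ is $v$ completed to a balanced vector by a $j$-th entry. By (5), $G''$ is positive definite and $\Delta_i(K)\lesssim\Delta_i(G'')$ for $i\ne j$. Applying (8) to $G''$ gives

$$
\sum_{i\ne j}\Delta_i(K)^2a_i^2\lesssim Q. \tag{12}
$$

*Step 3: from the distance kernel to the NTK.* Define

$$
F(x)=\sum_{l\ge1}(c_l-\kappa b_l)\langle M_l,x^{\otimes l}\rangle .
$$

By (4) and balancedness,

$$
(Ka)_i=\kappa(y_i-c)+F(x_i). \tag{13}
$$

Lemma A.1 gives $\|F\|_{\mathcal H}^2\lesssim\sum_{l\ge1}l^{-7/2}\|M_l\|^2$. To bound this sum, put

$$
\nu_l=\Big\|\sum_ia_i(x_i^{\otimes l}-z^{\otimes l})\otimes(x_i-z)\Big\|=\|M_{l+1}-M_l\otimes z-z^{\otimes l}\otimes M_1\|.
$$

Keeping only the blocks $(l,1)$ of $\sum_ia_i\varphi_i\otimes\varphi_i$ shows that

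$$
b_1\sum_{l\ge1}b_l\nu_l^2\le a^T(G\circ G)a\le Q.
$$

Also $\|M_{l+1}\|\le\|M_l\|+\|M_1\|+\nu_l$, so $\|M_l\|\le l\|M_1\|+\sum_{h<l}\nu_h$. Hence

$$
l^{-7/4}\|M_l\|\le l^{-3/4}\|M_1\|+\frac1l\sum_{h\le l}h^{-3/4}\nu_h .
$$

Hardy's inequality states that $\sum_l(l^{-1}\sum_{h\le l}v_h)^2\le4\sum_hv_h^2$. It yields

$$
\|F\|_{\mathcal H}^2\lesssim\|M_1\|^2+\sum_hh^{-3/2}\nu_h^2\lesssim Q .
$$

Finally, (7) and (13) give

$$
\kappa\,(Ry)_i=\Delta_i(K)\,a_i+\big(R(\kappa c-F)\big)_i .
$$

The first term is controlled by (12) and the second by Lemma A.2. By (11), the squares of both sum to $O(V^2)$ over $i\ne j$. ∎

As a first application, let $y$ be the $j$-th standard basis vector, and take $z=x_j$, $\rho=0$ and $V=1$. Then every $\omega_iy_i$ vanishes, and $(Ry)_j=1$. So each column of $R$ has norm $O(1)$, and

$$
\|Ry\|\lesssim\sum_i|y_i|\qquad\text{for all }y\in\mathbb R^N. \tag{14}
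$$

### A.3 A polynomial cut-off

By (14), we may change each label by $O(1/N)$. We use this freedom to spread $t^p$ over many degrees by means of a Jackson kernel, which lowers its norm. Write $t_+=\max(t,0)$.

**Lemma A.4.** Let $L\ge2$ and $p\ge22L$ be integers, and let $\rho=8\sqrt{L/p}$. There is a real polynomial $\psi$, with monomials of degrees in $[p/2,3p/2]$, such that

$$
|\psi(t)-t_+^p|\lesssim e^{-2L}|t|^{p/2}\qquad(-1\le t\le1), \tag{15}
$$

and such that the series $\phi(t)=(\rho+\sqrt{2-2t})\,\psi(t)=\sum_{l\ge p/2}\phi_lt^l$ satisfies

$$
\sum_ll^{3/2}\phi_l^2\lesssim\rho\,L^{3/2}. \tag{16}
$$

*Proof.* Put $J=\lfloor p/(2L)\rfloor\ge11$, $D=L(J-1)\le p/2$ and $w=2\pi e/J$. Then $w\le\pi/2$ and $w\asymp L/p\asymp\rho^2$. Define

$$
P(\zeta)=\Big(\frac{1+\zeta+\dots+\zeta^{J-1}}J\Big)^L,\qquad Z=\int_{-\pi}^\pi|P(e^{\mathrm i\theta})|^2d\theta,\qquad\Phi(\zeta)=\frac{\zeta^{-D}P(\zeta)^2}Z,
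$$

and

$$
\psi(\zeta)=\zeta^p\int_{-w}^w\Phi(\zeta e^{\mathrm i\theta})\,d\theta .
$$

This is a real polynomial with degrees in $[p-D,p+D]$. On the unit circle, $\Phi=|P|^2/Z$ is a probability density. Integration over a full circle extracts the constant Laurent coefficient, so

$$
\int_{-\pi}^\pi\Phi(\zeta e^{\mathrm i\theta})\,d\theta=1\qquad\text{for every }\zeta\ne0. \tag{17}
$$

The $D+1$ coefficients of $P$ sum to 1. Parseval and Cauchy–Schwarz therefore give $1/Z\le(D+1)/(2\pi)\le eL/w$.

For $0\le t\le1$ and $|\theta|\le\pi$, we have $|1-te^{\mathrm i\theta}|\ge|\sin(\theta/2)|\ge|\theta|/\pi$. Thus $|P(te^{\mathrm i\theta})|\le(w/(e|\theta|))^L$. For $w\le\vartheta\le\pi$ it follows that

$$
\frac1Z\int_{\vartheta\le|\theta|\le\pi}|P(te^{\mathrm i\theta})|^2d\theta\le\frac{2eL}{2L-1}\,e^{-2L}\Big(\frac w\vartheta\Big)^{2L-1}\lesssim e^{-2L}\Big(\frac w\vartheta\Big)^3. \tag{18}
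$$

For $t>0$, (17) expresses $t^p-\psi(t)$ as an integral over $w\le|\theta|\le\pi$. For $t<0$, the points $te^{\mathrm i\theta}$ with $|\theta|\le w$ have arguments of absolute value at least $\pi-w\ge w$. In both cases, (18) and $|t|^{p-D}\le|t|^{p/2}$ prove (15). The case $t=0$ is trivial.

On the unit circle, $|\psi(e^{\mathrm i\theta})|$ is the mass that $\Phi$ gives to the arc of half-width $w$ around $\theta$. If $2w\le|\theta|\le\pi$, this arc stays at angular distance at least $|\theta|/2$ from 0. So (18) gives

$$
|\psi(e^{\mathrm i\theta})|\lesssim\min\{1,(w/|\theta|)^3\}.
$$

Let $\psi_l$ be the coefficients of $\psi$. By Parseval,

$$
\sum_l\psi_l^2\lesssim w,\qquad\sum_l\phi_l^2\lesssim\int_{-\pi}^\pi(\rho^2+|\theta|)\,|\psi(e^{\mathrm i\theta})|^2d\theta\lesssim w^2 .
$$

The terms of (16) with $l\le3p$ thus contribute $O(p^{3/2}w^2)=O(L^2/\sqrt p)$. For $l>3p$ we have $\phi_l=-\sum_h\psi_hb_{l-h}$, where $l-h\ge l/2$. Hence

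$$
\phi_l^2\lesssim l^{-3}(p+1)\sum_h\psi_h^2\lesssim l^{-3}L,
$$

and these terms contribute $O(L/\sqrt p)$. Since $\rho L^{3/2}=8L^2/\sqrt p$, this proves (16). ∎

### A.4 Proof of Theorem 4.1

**The case of scalar outputs.** We first bound the leave-one-out errors of a single term, on an arbitrary point set.

**Proposition A.5.** Let $L\ge2$ be an integer with $N\le e^L$. Every term $\tau$ of Assumption 1 with exponent $p$ satisfies

$$
\|R\tau\|\lesssim\min\{p+1,L\}^{3/4}\,\|\tau\|_\infty .
$$

*Proof.* Let $z$ be a unit vector and write $t=z^Tx$. Let $\ell(x)$ be either $1$ or $\sqrt{p+1}\,v^Tx$, where $v$ is a unit vector orthogonal to $z$. We first show that

$$
\|R(\ell\,t^p)\|\lesssim\min\{p+1,L\}^{3/4}. \tag{19}
$$

We use two facts about $\ell$. First, $(1-|t|)|t|^p\le1/(p+1)$ and $(v^Tx)^2\le1-t^2$, so

$$
|\ell(x)|\,|t|^{p/2}\le\sqrt2. \tag{20}
$$

Second, $(v^Tx)t^l=\langle T,x^{\otimes(l+1)}\rangle$, where $T$ is the average of the $l+1$ orthonormal tensors with one factor $v$ and $l$ factors $z$. Thus $\|T\|^2=1/(l+1)$. For either choice of $\ell$ and any coefficients $\phi_l$,

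$$
\Big\|\ell\sum_{l\ge p/2}\phi_lt^l\Big\|_{\mathcal H}^2\lesssim\sum_l(l+1)^{3/2}\phi_l^2. \tag{21}
$$

If $p<22L$, then (21) and Lemma A.2 give (19).

Now let $p\ge22L$. Since $t^p=t_+^p+(-1)^p(-t)_+^p$ and $z$ may be replaced by $-z$, it suffices to treat the labels $y_i=\ell(x_i)(z^Tx_i)_+^p$. Take $\rho,\psi,\phi$ from Lemma A.4, and consider the ball $\|x-z\|\le\rho/4$. Outside it, $1-t>2L/p$, so $t_+^{p/2}\le e^{-L}\le1/N$. By (20), $|y_i|\le\sqrt2/N$ outside the ball and $|y_i|\le\sqrt2$ inside it.

If the ball contains at most one data point, then (14) gives $\|Ry\|\lesssim1$.

Otherwise put $y_i'=\ell(x_i)\psi(z^Tx_i)$. By (15) and (20), $\sum_i|y_i-y_i'|\lesssim1$. So $\max_i|y_i'|\lesssim1$, and $\|R(y-y')\|\lesssim1$ by (14). Moreover $\omega_iy_i'=\ell(x_i)\phi(z^Tx_i)$. By (5), (6), (16) and (21), the labels $y'$ satisfy the hypotheses of Lemma A.3 with $V\asymp L^{3/4}$, for any $x_j$ in the ball. Applying the lemma with two different such points covers all indices, and gives $\|Ry'\|\lesssim L^{3/4}$. This proves (19).

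Ungated terms are covered by $\ell=1$. For a gated term, put $z=\beta/\|\beta\|$ and write $\gamma=\pm\gamma_\parallel z+\gamma_\perp v$. Then

$$
\tau=\alpha\|\beta\|^p\Big(\pm\gamma_\parallel\,t^{p+1}+\frac{\gamma_\perp}{\sqrt{p+1}}\cdot\sqrt{p+1}\,(v^Tx)\,t^p\Big).
$$

The proposition therefore follows from (19) and (3).

It remains to check (3). The upper bound follows from this decomposition and (20). For the lower bound, evaluating at $z$ gives $\|\tau\|_\infty\ge|\alpha|\|\beta\|^p\gamma_\parallel$. If $\gamma_\perp>0$, evaluating at $(\sqrt p\,z\pm v)/\sqrt{p+1}$ with the better sign gives $\|\tau\|_\infty\ge e^{-1/2}|\alpha|\|\beta\|^p\gamma_\perp/\sqrt{p+1}$. ∎

Now let $g$ be scalar. Draw $n+1$ i.i.d. inputs, and put $L=\lceil\log(n+2)\rceil$. Predict each label by interpolating the other $n$. An input that occurs more than once is predicted exactly. For any other input, the error is, up to sign, an entry of $Rg$, where $R$ is formed on the set of distinct inputs.

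By linearity and Proposition A.5, the sum of the $n+1$ squared errors is always at most a constant times

$$
\Big(\sum_{r,j}\min\{p_{r,j}+1,L\}^{3/4}\|\tau_{r,j}\|_\infty\Big)^2 .
$$

Countable sums cause no difficulty, because they converge uniformly. By exchangeability, each of the $n+1$ squared errors has expectation $\mathbb E(\hat g_S(x)-g(x))^2$. This proves (a) for $m=1$.

**The case of vectorial outputs.** The interpolant acts on each component separately. Summing the scalar bounds proves (a).

**Finite width.** The passage to the trained network follows the standard argument of [7, 8]. We include it in order to cover shared hidden units and repeated inputs.

**Lemma A.6.** Fix $n$ and $\zeta\in(0,1)$. Choose $\lambda>0$ such that, with probability at least $1-\zeta/2$, the smallest nonzero eigenvalue of the Gram matrix of $S$ is at least $\lambda$. If $\varsigma$ is small enough, and $W$ and $T$ are then large enough, we have

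$$
\mathbb P[\|f(x)-\hat g_S(x)\|>\zeta]\le\zeta .
$$

One may take $1/\varsigma$, $W$ and $T$ polynomial in $n,m,B,1/\lambda,1/\zeta$.

*Proof.* Fix a sample with this eigenvalue bound and a test point $x$. Let $x'$ range over $\{x_1,\dots,x_n,x\}$. Write $\eta=1/n$, let $f_t$ be the network after $t$ steps, and let $e_t=(f_t(x_i)-g(x_i))_i\in\mathbb R^{nm}$. Put

$$
Y=\sqrt n\,B+1,\qquad r_0=\frac{2Y}\lambda\sqrt{\frac{mn}W}.
$$

Since $\mathbb E\|f_0(x')\|^2\le m\varsigma^2$, we have $\|e_0\|\le Y$ except with probability $nm\varsigma^2$.

Call unit $s$ unstable if $|w_s^T\tilde x'|\le r_0$ at initialization for some $x'$. The fraction $\theta$ of unstable units has $\mathbb E\theta\le(n+1)r_0/\varsigma$. Using the initial weights, define

$$
\hat K(x',x_i)=\frac1W\sum_s\mathbf u_s\mathbf u_s^T\,\mathbf 1[w_s^T\tilde x'\ge0,\ w_s^T\tilde x_i\ge0]\,\tilde x'^T\tilde x_i .
$$

This matrix has mean $K(x',x_i)I_m$, and its expected Frobenius distance from the mean is at most $m/\sqrt W$. Hence

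$$
\chi=2m\sqrt n\,\theta+\sqrt n\,\max_{x',i}\|\hat K(x',x_i)-K(x',x_i)I_m\|
$$

satisfies $\mathbb E\chi\le\mathrm{poly}(n,m,B,1/\lambda,1/\varsigma)/\sqrt W$.

Suppose that $\|e_0\|\le Y$ and $\sqrt n\,\chi\le\lambda/2$. We show by induction that $\|e_t\|\le(1-\eta\lambda/2)^tY$.

Step $t$ moves each $w_s$ by at most $\eta\sqrt{mn/W}\,\|e_t\|$. If the claim holds up to time $t$, every weight thus stays within $r_0$ of its initial value up to time $t+1$. So the stable units keep their activation patterns. For an unstable unit, both the true and the linearized change in its contribution to $f(x')$ have norm at most $\eta m\sqrt n\,\|e_t\|/W$. Therefore

$$
\Big\|f_{t+1}(x')-f_t(x')+\eta\sum_iK(x',x_i)\,e_{t,i}\Big\|\le\eta\chi\|e_t\|. \tag{22}
$$

The range of the Gram matrix consists of the vectors that agree on repeated inputs, so it contains each output component of $e_t$. The eigenvalues on this range lie in $[\lambda,n/2]$. Thus (22) gives $\|e_{t+1}\|\le(1-\eta\lambda+\eta\sqrt n\,\chi)\|e_t\|$, which completes the induction.

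The vector $(K(x,x_j))_j$ lies in the same range. So there are weights $h_i$ with $\sum_i|h_i|\le n/\lambda$ and $K(x,x_j)=\sum_ih_iK(x_i,x_j)$ for all $j$. They satisfy $\hat g_S(x)=\sum_ih_ig(x_i)$.

By (22), the quantity $I_t=f_t(x)-\sum_ih_if_t(x_i)$ changes by at most $(1+n/\lambda)\eta\chi\|e_t\|$ in step $t$. Since $f_T(x)-\hat g_S(x)=I_T+\sum_ih_ie_{T,i}$, we obtain

$$
\|f_T(x)-\hat g_S(x)\|\le\|I_0\|+\Big(1+\frac n\lambda\Big)\frac{2\chi Y}\lambda+\frac n\lambda\Big(1-\frac\lambda{2n}\Big)^TY .
$$

Here $\mathbb E\|I_0\|\le(1+n/\lambda)\varsigma\sqrt m$. Choose $\varsigma$, then $W$ and $T$, and apply Markov's inequality to $\|I_0\|$ and $\chi$. The right side is then at most $\zeta$, with total failure probability at most $\zeta/2$ over the initialization. ∎

**Parts (b) and (c).** Apply Lemma A.6 with $\zeta\le\min\{\epsilon,\delta\}/2$. By (a) and Markov's inequality,

$$
\mathbb P[\|f(x)-g(x)\|>\epsilon]\le\frac\delta2+O\Big(\frac{\Lambda(n)B^2}{n\epsilon^2}\Big).
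$$

Taking $n$ to be a large constant multiple of $1+u\Lambda(u)$, with $u=B^2/(\epsilon^2\delta)$, proves (b).

Similarly,

$$
\mathbb E\min\{1,\|f(x)-g(x)\|^2\}\le O(\Lambda(n)B^2/n)+2\zeta^2+\zeta .
$$

With the sample size in (c) and small $\zeta$, this is at most $\epsilon^2/288$. This proves the first statement of (c).

For the second, we use the median of [17]. Train an odd number $N_0$ of networks independently. At a point $x$, consider for each output the smallest closed ball centred there that contains more than half of the outputs. Let $\bar f(x)$ be the output whose ball is smallest, with ties broken by index.

Let $\mu(x)$ be the median of the $N_0$ errors at $x$. More than half of the outputs lie within $\mu(x)$ of $g(x)$. So the chosen ball has radius at most $2\mu(x)$ and contains one of these outputs. Hence $\|\bar f(x)-g(x)\|\le3\mu(x)$.

Call a network good if $\mathbb E_x\min\{1,\|f(x)-g(x)\|^2\}\le\epsilon^2/36$. Each is good with probability at least $7/8$. By Hoeffding's inequality, at least $3N_0/4$ are good with probability at least $1-e^{-N_0/32}$. On this event, at every $x$ at least $N_0/4$ good networks have error at least $\mu(x)$. Thus

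$$
\min\{1,\|\bar f(x)-g(x)\|^2\}\le\frac{36}{N_0}\sum_{f\text{ good}}\min\{1,\|f(x)-g(x)\|^2\}.
$$

Integrating over $x$ and taking $N_0\ge32\log(1/\delta)$ completes the proof of Theorem 4.1. ∎

### A.5 Proof of Theorem 4.2

We use the classical argument of independent signs on rarely seen points. Let $\mathbf e_0,\dots,\mathbf e_N$ be standard basis vectors, and let $\xi\in\{\pm1\}^N$ be uniform. Put

$$
\beta=\mathbf e_0,\qquad\gamma=\frac1{\sqrt N}\sum_{l=1}^N\xi_l\mathbf e_l,\qquad x_l=\frac{\sqrt p\,\mathbf e_0+\mathbf e_l}{\sqrt{p+1}}.
$$

The sup norm of $(\gamma^Tx)(\beta^Tx)^p$ is $\mu_p=(p+1)^{-1/2}(p/(p+1))^{p/2}$. Set $g^{(i)}(x)=(B_i/\mu_p)(\gamma^Tx)(\beta^Tx)^p$. Then $\|g^{(i)}\|_\infty=B_i$, $g(\mathbf e_0)=0$, and

$$
g(x_l)=\frac{\xi_l}{\sqrt N}(B_1,\dots,B_m).
$$

An example at $x_l$, even with its gate and module values, reveals only $\xi_l$. An example at $\mathbf e_0$ reveals nothing about $\xi$.

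For the first statement take $N=\lceil B^2/\epsilon^2\rceil-1$, so that $B^2/(2\epsilon^2)\le N<B^2/\epsilon^2$. Give each $x_l$ mass $4\delta/N$, and give the remaining mass to $\mathbf e_0$.

The two possible labels of $x_l$ are more than $2\epsilon$ apart. If $x_l$ is absent from the sample, any prediction there has error above $\epsilon$ with conditional probability at least $1/2$. Averaged over $\xi$, the failure probability is therefore at least

$$
2\delta\,(1-4\delta/N)^n\ge2\delta\,(1-4\delta n/N).
$$

For this to be at most $\delta$, we need $n\ge N/(8\delta)\ge B^2/(16\epsilon^2\delta)$.

For the second statement take $N=2n$ and the uniform distribution on the $x_l$. The test point is absent from the sample with probability at least $1/2$. In that case the conditional mean squared error is at least $B^2/N$. This gives $B^2/(4n)$. ∎

### A.6 Proof of Corollary 4.3

Banach's theorem [18] states that every symmetric $p$-linear form $T$ on a real Euclidean space satisfies

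$$
\max_{u_1,\dots,u_p\in\mathbb S}|T(u_1,\dots,u_p)|=\max_{u\in\mathbb S}|T(u,\dots,u)|.
$$

So for unit vectors $u_l$, no linear functional separates the symmetrization of $u_1\otimes\dots\otimes u_p$ from the compact convex hull of $\{\pm u^{\otimes p}:u\in\mathbb S\}$. The symmetrization therefore lies in that hull.

It follows that $\prod_{l\le p}(\beta_l^Tx)$ is a finite sum $\sum_h\lambda_h(z_h^Tx)^p$ with unit vectors $z_h$ and $\sum_h|\lambda_h|\le\prod_l\|\beta_l\|$. Expanding every product in this way puts $g$ in the form of Assumption 1, and Theorem 4.1 applies. ∎
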